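# The Sharp Contrast Exponent for Emulating the Darcy Operator by Finite-Precision Heat Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithms, how many evaluations of the heat semigroup an operator network needs in order to solve $-\operatorname{div}(a\nabla u)=f$ on $\mathbb T^d$, $d\ge2$, when $1\le a\le\kappa$. The pointwise maps may depend on position and may be random, and each heat layer is evaluated to logarithmically many digits. The answer is $\kappa^{(d-1)/(2d)}$, which lies below the Chebyshev rate $\sqrt\kappa$ in every dimension.

The upper bound is one random network that receives both $a$ and $f$. For each $B$-Lipschitz coefficient and each $f$ in the unit ball of $L^2$, it has $L^2$-error at most $\varepsilon$ with probability $1-\varepsilon$, and $B$ and $1/\varepsilon$ enter its length only through logarithms. The lower bound holds for $B\gtrsim\kappa^{3/2}$ and $\varepsilon\lesssim1/\kappa$, even for networks tailored to the coefficient.

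The main tool is a multilevel preconditioner for arbitrary conductances on a grid. Its condition number is bounded, and its coarse operators are locally computable graph Laplacians with about $\kappa^{(d-1)/2}$ edges per cell. The results count heat layers, not arithmetic operations.

## 1. Introduction

### 1.1. The question

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $\|\cdot\|$ be the $L^2$ norm. Write $P_t=e^{t\Delta}$ for $0<t\le\infty$, where $P_\infty$ is the mean. For $\kappa,B\ge1$, an *input* is a pair $(a,f)$ with
$$1\le a\le\kappa,\qquad \|\nabla a\|_\infty\le B,\qquad \|f\|\le1,\qquad \textstyle\int f=0 .$$
The mean-zero solution of $-\operatorname{div}(a\nabla u)=f$ is denoted by $G(a,f)$. Constants $c,C>0$ depend only on $d$ and may change from line to line.

Hanrahan [Han26] showed that $G$ can be emulated by heat layers and pointwise products. The number of layers in that scheme is polylogarithmic in the accuracy but proportional to the contrast $\kappa$, and the paper proposes Chebyshev acceleration as a route to $\sqrt\kappa$. The same two rates are familiar from Fourier-based solvers for composites [MoS98, EM99].

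We ask for the true dependence on $\kappa$. One might expect $\sqrt\kappa$ to be a barrier, as it is for polynomial iterations. One might also hope for $\log\kappa$, since heat layers are available at every scale and the pointwise maps may be nonlinear. Neither guess is correct.

**Definition 1.1.** A *heat network of length* $N\ge1$ consists of times $t_1,\dots,t_N$ and Borel maps $\Phi_1,\dots,\Phi_{N+1}$. Starting from $y_0=(a,f)$, it forms the scalar channels
$$w_i(x)=\Phi_i\bigl(x,y_0(x),\dots,y_{i-1}(x)\bigr),\qquad y_i=P_{t_i}w_i+e_i ,$$
and returns $w_{N+1}$. It *solves $(a,f)$ within $\varepsilon$ at precision* $p\ge1$ if, for all measurable errors with $|e_i|\le2^{-p}$,
$$\|w_i\|\le2^p\quad(i\le N),\qquad \|w_{N+1}-G(a,f)\|\le\varepsilon .$$
A *random heat network* is a probability distribution on networks of a given length.

The length is the number of heat applications counted in [Han26], and the heat-family scheme of that paper is of this form. Precision must be limited, because a single exact real number could encode arbitrarily many others.

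### 1.2. The mechanism: $N$ heat layers carry $N^d$ bits

One heat layer at time $t\asymp N^{-2}$ can move an array of $N^d$ bits by one step of a lattice of spacing $1/N$. So $N$ layers move about $N^d$ bits across the torus. Up to powers of the precision, no choice of times does better.

A coefficient of contrast $\kappa$ can contain
$$r\asymp\kappa^{(d-1)/2}$$
parallel wires that stay decoupled over unit distance, and each wire transmits one bit of $f$. Solving $N^d=r$ gives the exponent
$$\gamma=\frac{d-1}{2d}.$$
It equals $1/4$ for $d=2$ and $1/3$ for $d=3$.

### 1.3. Hubs and the scheme

The converse is the harder direction. No coefficient transmits much more than $r$ modes out of a cube, but the interaction between these modes is a dense $r\times r$ matrix. A network that has to learn this matrix from $a$ would move $r^2$ numbers, at a cost $r^{2/d}\ge\sqrt\kappa$.

We therefore arrange for every coarse operator to be a *graph Laplacian*, which can be sparsified. Its vertices are new vertices, called *hubs*, each attached to the finer graph by a nonnegative measure. They are built in two steps.

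1. Take the equilibrium potential $\chi$ of a cube and its carré du champ $\mu=\Gamma(\chi)$. The measure $\mu$ is dominated by the energy outside about $r$ directions.
2. Run the random walk of the coefficient, time-changed by $\mu$, for logarithmically many steps, and sample about $r$ of its transition measures. These are the hubs. Their variances are product defects $T(u^2)-(Tu)^2$ of a Markov operator $T$, so attaching them adds little energy.

Overlapping patches of the graph can then be separated from one another and joined through the hubs alone. Eliminating the patches leaves the next graph.

### 1.4. Results

**Theorem A (upper bound).** *Let $\kappa,B\ge1$, $0<\varepsilon\le\frac12$ and $L=\log(10B\kappa/\varepsilon)$. There are a precision $p\le CL$ and a random heat network of length*
$$N\le C\,\kappa^{\gamma}L^{C}$$
*that solves each input $(a,f)$ within $\varepsilon$ at precision $p$, with probability at least $1-\varepsilon$.*

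**Theorem B (lower bound).** *For each $\kappa\ge2$ there is a smooth $a$, with $1\le a\le\kappa$ and $\|\nabla a\|_\infty\le C\kappa^{3/2}$, that has the following property. Suppose that, for each mean-zero $f$ with $\|f\|\le1$, a random heat network of length $N$ solves $(a,f)$ within $c/\kappa$ at precision $p$ with probability at least $\frac12$. Then*
$$N\ge\frac{c\,\kappa^{\gamma}}{(p+\log\kappa)^{1+1/d}} .$$
*The same bound holds if the layers may also be resolvents $(I-s\Delta)^{-1}$, the operator $\Delta^{-1}$, or the operators $\partial_i\partial_j\Delta^{-1}$.*

Suppose that $B\ge C\kappa^{3/2}$ and $1/\varepsilon\ge C\kappa$ are polynomial in $\kappa$, and that $p\ge CL$ is polylogarithmic. Then the optimal length is $\kappa^\gamma$ up to powers of $\log\kappa$. Since $\gamma\to\frac12$ as $d\to\infty$, no exponent below $\frac12$ works in all dimensions at once.

Theorem A rests on a statement about graphs that needs no regularity of the coefficient. We write $A^+$ for the Moore–Penrose inverse.

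**Theorem C (a sparse hierarchy).** *Let $n=2^J\ge16$, $h=1/n$, $0<\varepsilon<1$ and $L=\log(10n\kappa/\varepsilon)$. Let $H_0$ be the grid $h\mathbb Z^d/\mathbb Z^d$, with arbitrary nearest-neighbour weights in $[1,\kappa]\cap h\mathbb Z$. There are dyadic scales $h=\ell_0<\dots<\ell_k$, independent of the weights, with $\ell_{j+1}/\ell_j$ and $1/\ell_k$ at most $CL^C$, and a random construction with the following outcome. With probability at least $1-\varepsilon$ it yields graphs $H_j$ with vertices in $\mathbb T^d$ and Laplacians $A_j$, and matrices $D_j,I_j$, such that:*

1. *The edges of $H_j$ have length at most $\ell_j$ and weights of $CL^2$ bits. Each cube of side $\ell_j$ contains at most $C\kappa^{(d-1)/2}L^C$ vertices and edge ends.*
2. *The matrices $M_k=A_k^+$ and $M_j=D_j+I_jM_{j+1}I_j^{\mathsf T}$ satisfy $\frac23A_0^+\le M_0\le\frac32A_0^+$ as forms on vectors of sum zero. Moreover $\|I_j\|\le e^{CL}$ and $\|D_j\|,\|A_k^+\|\le e^{CL^2}$.*
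3. *The matrices $D_j$ and $I_j$ couple only vertices at distance at most $C\ell_{j+1}$. Near any point, $H_{j+1}$, $D_j$ and $I_j$ are computed from the part of $H_j$ within distance $C\ell_{j+1}$ by a Boolean circuit of depth $CL^C$, with the random bits as constants.*

### 1.5. What is new, and what is borrowed

The new results are the exponent $\gamma$, attained in every dimension with the coefficient as an input, and the hub construction behind Theorem C. The following ingredients come from earlier work.

- *Communication.* The lower bound uses a moving cut, as in distributed computing [DHK12]. The relation between time and transported data is analogous to that for pyramid computers [MiS87]. Distributed Laplacian solvers [FGL21, ALH22] have round bounds governed by the size and shape of the communication network. Here the grid size enters only through logarithms.
- *Counting harmonic modes.* Low-rank bounds for rough coefficients go back to [BH03] and were improved in [Ma23]. The sharp continuum estimate, with its factor $\sqrt\kappa$, is due to Hauck, Ma and Peterseim [HMP26]. Appendix A proves the grid version we need by the determinant argument of Li and Wang [LW00]. We do not claim it as new.
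- *Preconditioning.* Gluing local copies through a few shared unknowns is the principle of BDDC [Doh03], and its analysis is a fictitious-space argument [Nep91]. Sparsified Schur complements are from [SS11, KLP16]. Lemma 4.4 uses a classical Hardy inequality (cf. [Fit00]), and Lemma 4.5 uses the trace of a power of a Markov operator, as in [ABS15].

Spectral coarse spaces such as GenEO [SDH14] give iteration counts independent of the contrast. This is consistent with Theorem B, since their coarse corrections are not heat layers.

### 1.6. Scope and cost

The network of Theorem A is random and depends on position, and its constants depend on $d$. The scheme of [Han26] has none of these drawbacks. Our success probability refers to each input separately.

The network also uses spatial scales as fine as $\exp(-CL^C)$. Theorem A is therefore a bound on the number of nonlocal operations, and we claim no practical speed-up.

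Errors are measured in $L^2$. Remark 5.2 passes to $\dot H^1$, and Remark 5.3 reduces the pointwise maps to affine maps and products.

### 1.7. Organisation

Section 2 proves Theorem B. Section 3 shows how heat layers evaluate local circuits. Section 4 proves Theorem C, and Section 5 deduces Theorem A. Section 6 lists what remains open. Appendix A counts harmonic modes on the grid.

## 2. What heat layers cannot carry: the lower bound

### 2.1. Smooth layers

Call a bounded linear operator $K$ on $L^2$ a *smooth layer* if two conditions hold.

- Off the support of $w$, it is given by a kernel: $Kw(x)=\int k(x,y)w(y)\,dy$.
- For $x\ne y$, the function $k(\cdot,y)$ extends holomorphically to the complex ball of radius $c|x-y|$ about $x$, and is bounded there by $C|x-y|^{-C}$.

Heat layers are smooth uniformly in $t$. Indeed, if $v\in\mathbb R^d$, $z\in\mathbb C^d$ and $|z|\le|v|/4$, then $\operatorname{Re}\,(v+z)\cdot(v+z)\ge|v|^2/2$. The periodic heat kernel therefore satisfies
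$$|k_t(x+z,y)|\le2^{d/2}k_{2t}(x,y)\le C|x-y|^{-d}\qquad(|z|\le|x-y|/4).$$
Resolvents are averages of heat layers. Near its pole, the periodic Green function is the Newtonian kernel plus an analytic function, and it is analytic elsewhere. So all layers in Theorem B are smooth.

**Lemma 2.1 (capacity of a gap).** *Let $K$ be a smooth layer, let $S=\{s\le x_1\le s'\}$, and let $R$ be the set of points at distance more than $\delta=1/(4N)$ from $S$. There is a set $\mathcal N$ of functions on $R$ with*
$$\log_2|\mathcal N|\le CN^{d-1}(p+\log N)^{d+1}$$
*and the following property. If $w$ is supported in $S$ and $\|w\|\le2^p$, then $Kw$ is uniformly within $2^{-p}$ on $R$ of a member of $\mathcal N$.*

*Proof.* Cover $R$ by cubes whose sides are a small constant times their distance to $S$. This takes at most $C\sum_{j\ge0}(2^j\delta)^{1-d}\le CN^{d-1}$ cubes.

On a polydisc twice as large as any one cube, $Kw$ is holomorphic and bounded by $C2^p\delta^{-C}$. Put $m=C(p+\log N)$. By Cauchy's estimates, the Taylor polynomial of degree $m$ in each variable has error at most $2^{-p-1}$ on the cube. It has $O(m^d)$ normalised coefficients, and rounding each to $O(m)$ bits adds an error of at most $2^{-p-1}$. ∎

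### 2.2. Wires

Put $S_0=\{0\le x_1\le\frac14\}$ and $R_*=\{\frac12<x_1<\frac34\}$.

**Lemma 2.2.** *There are a smooth $a$ as in Theorem B and a set $\mathcal F$ of mean-zero functions of norm at most $1$, supported in $S_0$, such that $\log_2|\mathcal F|\ge\lfloor\sqrt\kappa\rfloor^{d-1}-2$ and*
$$\|G(a,f)-G(a,f')\|_{L^2(R_*)}\ge c/\kappa\qquad\text{for distinct } f,f'\in\mathcal F .$$

*Proof.* Write $x=(x_1,x')$ and $m=\lfloor\sqrt\kappa\rfloor$. Fix a smooth $1$-periodic function $0\le\psi\le1$ that, on the unit cell, equals $1$ on $[\frac38,\frac58]^{d-1}$ and vanishes outside $[\frac14,\frac34]^{d-1}$. Put $a=1+(\kappa-1)\psi(mx')$.

In each of the $m^{d-1}$ period cells, take a bump that equals $1$ wherever $a>1$, vanishes on the boundary of the cell, and has gradient at most $Cm$. Its quotient $\int a|\nabla\varphi|^2/\int a\varphi^2$ is at most $Cm^2/\kappa\le C$. Hence the problem
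$$-\operatorname{div}'(a\nabla'\varphi)=\lambda a\varphi\qquad\text{on }\mathbb T^{d-1}$$
has $m^{d-1}-1$ eigenfunctions $\varphi_i$, orthonormal in $L^2(a\,dx')$, with $0<\lambda_i\le C$. They satisfy $\int a\varphi_i=0$.

The datum $f=1_{S_0}\,a\sum\alpha_i\varphi_i$ has mean zero and $\|f\|\le\sqrt\kappa\,|\alpha|$. Up to a constant, its solution is
$$u=\sum\alpha_ig_i(x_1)\varphi_i(x'),\qquad -g_i''+\lambda_ig_i=1_{[0,1/4]} .$$
The Green function of this equation on the circle is at least $1/\bigl(2\sqrt{\lambda_i}\sinh(\sqrt{\lambda_i}/2)\bigr)$, so $g_i\ge c$. Therefore
$$\|u\|_{L^2(R_*)}^2\ge\kappa^{-1}\int_{R_*}au^2\ge c|\alpha|^2/\kappa .$$

Restrict $\alpha$ to the subspace on which $\int u=0$, which has dimension at least $m^{d-1}-2$. In its ball of radius $\kappa^{-1/2}$, take a maximal $\frac12\kappa^{-1/2}$-separated set. A volume comparison gives the stated cardinality. ∎

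### 2.3. Proof of Theorem B

Take the accuracy below half the separation in Lemma 2.2. By averaging, some realisation of the network solves $(a,f)$ for at least half of the $f\in\mathcal F$. Fix this realisation.

Let $S_i$ be the closed $i\delta$-neighbourhood of $S_0$, where $\delta=1/(4N)$, and let $R_i$ be its complement. Then $R_N=R_*$. Let $K_i$ be the $i$-th layer, and let $\mathcal N_i$ be given by Lemma 2.1 for $K_i$ and $S_{i-1}$.

For each solved $f$ we choose the errors successively. Pick $g_i\in\mathcal N_i$ within $2^{-p}$ of $K_i(1_{S_{i-1}}w_i)$ on $R_i$, and set $e_i=1_{R_i}\bigl(g_i-K_i(1_{S_{i-1}}w_i)\bigr)$. Then
$$y_i=K_i(1_{R_{i-1}}w_i)+g_i\qquad\text{on }R_i .$$

The coefficient is fixed, $f$ vanishes on $R_0$, and the maps $\Phi_i$ are pointwise. By induction, $g_1,\dots,g_i$ determine $y_0,\dots,y_i$ on $R_i$. In particular $(g_1,\dots,g_N)$ determines the output on $R_*$, so distinct solved data produce distinct sequences. Hence
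$$\lfloor\sqrt\kappa\rfloor^{d-1}-3\le CN^d(p+\log N)^{d+1}.$$
This gives the theorem when $N\le\kappa$ and $\kappa$ is large. In the remaining cases the bound is trivial. ∎

## 3. From heat layers to local circuits

### 3.1. Shifting bits

Let $1/\sigma$ be a multiple of $3$. To each site $x$ of the lattice $\sigma\mathbb Z^d/\mathbb Z^d$ attach the *box* $x+[0,\eta\sigma)^d$, where $\eta=\eta(d)$ is small. A channel *carries* bits $z(x)\in\{0,1\}$ if it equals $z(x)$ on the box of each site $x$.

**Lemma 3.1.** *Let $e$ be a coordinate vector or its negative, and let $p\ge C$. From a channel carrying $z$, three heat applications produce a channel equal to $z(x)$ on the doubled box $x+\sigma e+[0,2\eta\sigma)^d$, for every site $x$ and all admissible errors.*

*Proof.* Divide the sites into three classes according to $x\cdot e/\sigma$ modulo $3$. For one class, set the channel to zero off the boxes of that class. Apply $P_t$ with $t=\sigma^2/(4\lambda)$, and multiply by $(\pi/\lambda)^{d/2}\eta^{-d}e^{\lambda}$.

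Let $x$ belong to the class. As $\eta\to0$, the error-free result on the doubled box at $x+\sigma e$ converges, uniformly in $z$ and $\sigma$, to
$$\sum_{v\in\mathbb Z^d,\ v\cdot e\equiv1\ (3)}z(x+\sigma e-\sigma v)\,e^{-\lambda(|v|^2-1)} .$$
The term $v=e$ is $z(x)$, and every other term has $|v|^2\ge2$. Choose $\lambda$ large, then $\eta$ small, then $p$ large, so that the total deviation from $z(x)$ is below $\frac18$. Rounding recovers $z(x)$ exactly. ∎

### 3.2. Cube steps

Dyadic cubes are taken half-open, and level $j$ means side $2^{-j}$. Suppose that dyadic cubes store strings of at most $R$ bits, where $R\ge2$.

In a *cube step of depth $D$*, every cube of one level computes a new string of at most $R$ bits. It uses a bounded number of strings stored by itself, its neighbours, its parent or its children. The computation is a Boolean circuit of fan-in two and depth $D$, which may depend on the cube.

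**Proposition 3.2.** *At any precision $p\ge C$, a cube step can be executed exactly by $CR^{1/d}(D+\log R)$ heat applications.*

*Proof.* **Layout.** Let $s$ be the least power of $3$ with $s^d\ge R$. On level $j$ use the lattice of spacing $2^{-j}/s$. These lattices are nested.

Give the site $2^{-j}m/s$ the *label* $2^{-j}m\in(\mathbb Z/s)^d$. This makes sense because $s$ is odd, and it does not depend on the level. A cube of level $j$ contains exactly one level-$j$ site with each label. A string is stored in one channel, with one bit per label.

**Moving strings.** Translation by $2^{-j}e$, $e\in\{-1,0,1\}^d$, preserves labels and costs $O(s)$ shifts on level $j$. This brings each cube the strings of its neighbours.

The sites with a given label in a cube and in one of its children differ by $2^{-j-1}e$ for some such $e$. So $O(s)$ shifts on level $j+1$ copy all strings from parents to children, or from children to parents. Each site selects the translate it needs by a position-dependent map. The doubled boxes of Lemma 3.1 are the boxes of the parent level; for $e=0$ we shift forth and back.

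Similarly, $O(s)$ shifts along each axis in turn give every site the disjunction of the bits in its cube. In particular, any one bit can be broadcast within a cube.

**Evaluating circuits.** Put $m=\lceil\log_2s\rceil$, and assign each output bit of a cube to a different descendant $m$ levels down. Unfold the circuit for that bit into a full binary formula of depth $D$. Place its root at the chosen descendant, and place the two arguments of each gate at two children of the cube of that gate.

Copy the input strings down $m+D$ levels. Each leaf cube broadcasts the bit it needs. Move up $D$ levels, applying the gates label by label. Each root then erases all labels except that of its own output bit. Finally, move up $m$ levels taking disjunctions. All cubes work simultaneously, so the total cost is $O(s(m+D))$. ∎

## 4. A sparse hierarchy for arbitrary conductances

### 4.1. Setting and notation

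In this section $n,h,J,L$ are as in Theorem C. A graph has finitely many vertices, each with a position in $\mathbb T^d$, and edge weights $w_e>0$. Parallel edges are allowed. Distances are taken in the maximum norm, and $X^t$ is the closed $t$-neighbourhood of $X$.

For an edge $e=xy$ put $\nabla_eu=u(y)-u(x)$ and $\overline u_e=\frac12(u(x)+u(y))$. Then
$$\nabla_e(uv)=\overline u_e\nabla_ev+\overline v_e\nabla_eu .$$
The energy is $E(u)=\sum_ew_e(\nabla_eu)^2$, and $E_X$ is the part coming from edges with both ends in $X$. The dual energy is
$$E^*(f)=\sup_u\bigl(2\langle f,u\rangle-E(u)\bigr).$$
On a connected graph with Laplacian $A$, it equals $\langle A^+f,f\rangle$ if $\sum f=0$ and is infinite otherwise.

For a measure $\nu$ on the vertices, put $\nu(u)=\sum_x\nu(x)u(x)$ and $\operatorname{Var}_\nu(u)=\min_{s\in\mathbb R}\nu((u-s)^2)$.

Fix $r=C(\sqrt\kappa\log2\kappa)^{d-1}$ with $C$ large. The following property passes from one level to the next. It says that, outside $r$ directions, a function can be cut off at small cost.

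**Definition 4.1.** A connected graph with edges of length at most $\ell$ is *$(\ell,\Lambda)$-splitting* if the following holds for each dyadic cube $Q$ of side $\lambda\in[\ell,\frac1{16}]$. There is a space of functions of codimension at most $r$ in which every $u$ admits a function $v$ with
$$v=u\ \text{ on }Q^{\lambda-\ell},\qquad v=0\ \text{ off }Q^{3\lambda+\ell},\qquad E(v)\le\Lambda E_{Q^{3\lambda+\ell}}(u).$$

**Lemma 4.2.** *The grid $H_0$ is $(h,C)$-splitting.*

The proof is in Appendix A. It is the only place where the contrast enters other than through $L$.

We also use the following consequence of the matrix Bernstein inequality [Tro12] and the scalar Chernoff bound.

**Lemma 4.3 (sampling).** *Let $F_i$ and $F$ be positive semidefinite forms on $\mathbb R^m$ with $\sum F_i\le F$ and $F_i\le l_iF$, and let $0<\zeta,\delta\le\frac12$. Keep each index $i$ independently with a probability*
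$$\pi_i\ge\min\{1,C\zeta^{-2}l_i\log(m/\delta)\}.$$
*With probability at least $1-\delta$, at most $2\sum\pi_i+C\log(1/\delta)$ indices are kept, and*
$$-\zeta F\le\sum_{i\text{ kept}}F_i/\pi_i-\sum_iF_i\le\zeta F .$$

We always round $\pi_i$ up to a power of two that is at least the reciprocal of the number of indices.

For the edges of a graph one may take $l_e=w_eR_e$, where $R_e$ is the effective resistance. Then $\sum l_e$ is less than the number of vertices. This is spectral sparsification [SS11].

### 4.2. Harmonic cut-offs

Let $H$ be $(\ell,\Lambda)$-splitting, with $\ell\le\frac1{16}$ dyadic and $\Lambda\ge1$. A *cell* is a dyadic cube $q$ of side $\ell$. Write $E_q=E_{q^{5\ell}}$.

Let $\chi_q$ minimise the energy among functions equal to $1$ on $q$ and to $0$ off $q^{4\ell}$. If $q$ contains no vertex, take $\chi_q=0$. Then $0\le\chi_q\le1$, and every edge with $\nabla_e\chi_q\ne0$ lies in $q^{5\ell}$. The carré du champ of $\chi_q$ is the measure
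$$\mu_q(x)=\tfrac12\sum_{e\ni x}w_e(\nabla_e\chi_q)^2 .$$

**Lemma 4.4.** *On a space of codimension at most $r$, one has $\mu_q(u^2)\le40\Lambda E_q(u)$.*

*Proof.* Write $\chi=\chi_q$. If $g$ vanishes on $q$, then $\chi g^2$ is an admissible variation of $\chi$. Hence
$$0=\sum_ew_e\nabla_e\chi\,\nabla_e(\chi g^2)=\mu_q(g^2)+2\sum_ew_e\,\overline\chi_e\,\overline g_e\,\nabla_e\chi\,\nabla_eg .$$
By Cauchy–Schwarz, $\mu_q(g^2)\le4E_q(g)$. If $g$ vanishes off $q^{4\ell}$, the variation $(1-\chi)g^2$ gives the same bound.

Take $v$ from Definition 4.1 with $Q=q$, and apply these bounds to $u-v$ and to $v$:
$$\mu_q(u^2)\le8E_q(u-v)+8E_q(v)\le(16+24\Lambda)E_q(u).\qquad∎$$

### 4.3. Hubs from the product defect

**Lemma 4.5.** *Let $\mu$ be a measure on a graph with $n_0$ vertices, not necessarily connected, and let $0<\delta\le\frac12$. Suppose that $\mu(u^2)\le\Lambda E(u)$ on a space of codimension at most $r$, where $\Lambda\ge1$. With probability at least $1-\delta$, the construction below gives at most $Cr\log(n_0/\delta)$ nonzero measures $\nu_\alpha$ such that, for all $u$,*
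$$\sum_\alpha\operatorname{Var}_{\nu_\alpha}(u)\le\Theta E(u),\qquad \mu(u^2)\le\Theta\Bigl(E(u)+\sum_\alpha\nu_\alpha(u^2)\Bigr),\tag{4.1}$$
*where $\Theta=C\Lambda\log(2n_0)$. Each $\nu_\alpha$ lives on one component and has mass at most $\mu(1)$.*

*Proof.* **The walk.** We may assume that $W=\operatorname{supp}\mu$ is nonempty. Let $E_W$ be the least energy of an extension of a function on $W$. Its matrix $A_W$ is a Schur complement of a Laplacian, and hence a Laplacian. It suffices to prove (4.1) on $W$, with $E_W$ in place of $E$.

The operator $\mu^{-1}A_W$ has at most $r$ eigenvalues below $1/\Lambda$. Put
$$m=\lceil\log_2(2n_0)\rceil,\qquad T=(I+\Lambda\mu^{-1}A_W)^{-m},\qquad F=2m\Lambda E_W .$$
Then $T$ is a Markov operator, reversible for $\mu$, and $\operatorname{tr}T^2\le r+n_04^{-m}\le r+1$. Since $1-(1+s)^{-2m}\le2ms$ for $s\ge0$, its product defect satisfies
$$\mu\bigl(T(u^2)-(Tu)^2\bigr)=\mu(u^2)-\mu((Tu)^2)\le F(u).\tag{4.2}$$

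**The candidates.** Write $Tu(y)=\sum_xk(y,x)u(x)\mu(x)$ and $\rho(y)=\sum_xk(y,x)^2\mu(x)$. Then $\sum_y\rho(y)\mu(y)=\operatorname{tr}T^2$. Define
$$\nu_y(x)=\mu(y)\,k(y,x)\,\mu(x)\,1_{\{k(y,x)\le2\rho(y)\}} .$$
By Markov's inequality, $\nu_y$ has mass between $\mu(y)/2$ and $\mu(y)$. Moreover,
$$\sum_y\nu_y\le\mu,\qquad \nu_y\le2\rho(y)\mu(y)\,\mu .\tag{4.3}$$

By (4.2), $\sum_y\nu_y((u-Tu(y))^2)\le F(u)$, and so $\sum_y\operatorname{Var}_{\nu_y}\le F$. The lower bound on the mass gives
$$\mu(y)(Tu(y))^2\le4\nu_y(u^2)+4\nu_y\bigl((u-Tu(y))^2\bigr).$$
Summing over $y$ and using (4.2) again, we obtain
$$\mu(u^2)\le4\sum_y\nu_y(u^2)+5F(u).\tag{4.4}$$

**Their total leverage.** Let $l_y$ be the least constant with $\operatorname{Var}_{\nu_y}\le l_yF$. Modulo the kernel of $F$, split $u=u'+u''$ along the eigenvalues below $1/\Lambda$ and the remaining ones. This splitting is $F$-orthogonal.

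If $(\varphi_i)$ is an $F$-orthonormal basis of the first space, then
$$\operatorname{Var}_{\nu_y}(u')\le F(u')\sum_i\operatorname{Var}_{\nu_y}(\varphi_i),\qquad \sum_y\sum_i\operatorname{Var}_{\nu_y}(\varphi_i)\le r .$$
On the second space, (4.3) gives
$$\operatorname{Var}_{\nu_y}(u'')\le2\rho(y)\mu(y)\,\Lambda E_W(u'')\le\rho(y)\mu(y)F(u'').$$
Hence $\sum_yl_y\le2r+2(r+1)$.

**Sampling.** Apply Lemma 4.3 twice, with $\zeta=\frac18$ and the same coins. The first application is to the forms $\operatorname{Var}_{\nu_y}$ relative to $F$. The second is to the forms $\nu_y(u^2)$ relative to $\mu(u^2)$. For both, use the leverage bound $l_y+2\rho(y)\mu(y)$, or any overestimate of it within a constant factor.

Let the $\nu_\alpha$ be the kept measures $\nu_y/\pi_y$. There are at most $Cr\log(n_0/\delta)$ of them, and their variances sum to at most $2F$. Inequality (4.4) becomes
$$\mu(u^2)\le8\sum_\alpha\nu_\alpha(u^2)+10F(u).$$
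This proves (4.1).

Finally, $\rho(y)\ge1/\mu(1)$ by Cauchy–Schwarz. So the mass of $\nu_y/\pi_y$ is at most $\max\{\mu(y),1/\rho(y)\}\le\mu(1)$. ∎

### 4.4. One coarsening step

Choose the following parameters in this order, all powers of two:
$$\zeta\asymp L^{-1},\qquad \Lambda_*\asymp L^2,\qquad \Theta\asymp\Lambda_*L,\qquad \theta\asymp\zeta/\Theta,\qquad K\asymp\zeta^{-1}\sqrt{\Theta/\theta}.$$
The implied constants are small for $\zeta$ and $\theta$ and large for the others. In particular $(1+\zeta)^{2J}\le\frac32$ and $32\le K\le CL^C$.

Let $H$ be $(\ell,\Lambda)$-splitting, with $1\le\Lambda\le\Lambda_*$, with $\ell\ge h$ dyadic, and with $\ell':=4K\ell\le\frac1{16}$. Suppose that $H$ has at most $e^{CL}$ vertices and edges, and weights in $[\beta,1/\beta]$. Every sampling below is run with failure probability $e^{-CL}$, and we assume that all succeed.

*Step 1: hubs.* For each cell $q$, apply Lemma 4.5 to $\mu_q$ on the graph induced on $q^{5\ell}$, with the constant $40\Lambda_*$ supplied by Lemma 4.4. Place the resulting hubs, at most $CrL$ of them, at the centre of $q$.

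Raise every nonzero value $\nu_\alpha(x)$ to at least $\beta e^{-C'L}$. Two vertices in one component of the induced graph satisfy
$$|u(x)-u(y)|^2\le e^{CL}\beta^{-1}E_q(u),\tag{4.5}$$
by summation along a path. So for large $C'$, the bounds (4.1) remain valid for $\mu_q$ and $E_q$, with our choice of $\Theta$.

*Step 2: a partition of unity.* Let $\omega_z$ be the multilinear hat functions at the nodes $z$ of the lattice of spacing $K\ell$, and let $\omega_z(q)$ be the value at the centre of $q$. Since $\sum_q\chi_q\ge1$, we may define
$$\varphi_z=\sum_q\omega_z(q)\,\frac{\chi_q}{\sum_{q'}\chi_{q'}} .$$
These functions are nonnegative and sum to $1$.

On any edge only $C$ of the fractions are nonzero, and their gradients sum to zero. The corresponding values $\omega_z(q)$ differ by at most $C/K$. Therefore
$$(\nabla_e\varphi_z)^2\le CK^{-2}\sum_q(\nabla_e\chi_q)^2 .\tag{4.6}$$

*Step 3: copies.* Let $V_z$ be the set of vertices within $2K\ell$ of $z$. Write $z\sim q$ if the centre of $q$ is within $\frac32K\ell$ of $z$, and write $z\sim\alpha$ for the hubs $\alpha$ of such a cell. Since $K\ge32$:

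- $z\sim q$ implies that all vertices of $q^{5\ell}$ lie in $V_z$;
- if $\varphi_z$ is nonzero somewhere on $q^{5\ell}$, then $z\sim q$.

For a function $u_z$ on $V_z$ and hub values $U=(U_\alpha)$, put
$$\mathcal E_z(u_z,U)=\sum_{e\subset V_z}w_e\bigl(\overline{(\varphi_z)}_e+\theta\bigr)(\nabla_eu_z)^2+\theta\sum_{\alpha\sim z}\nu_\alpha\bigl((u_z-U_\alpha)^2\bigr).$$
This is the energy of a graph consisting of a copy of $V_z$ and the nearby hubs.

*Step 4: elimination.* Let $A_z$ be the matrix of $\mathcal E_z(\cdot,0)$. The function
$$u_z[U]=A_z^+\Bigl(\theta\sum_{\alpha\sim z}U_\alpha\nu_\alpha\Bigr)$$
minimises $\mathcal E_z(\cdot,U)$. The minimum $S_z(U)$ is a Schur complement, and hence a graph energy on the hubs $\alpha\sim z$.

Sparsify $S_z$, and round the new weights up to multiples of a power of two $\beta'\asymp\beta e^{-C''L}$. The rounding is negligible, by the analogue of (4.5) for $\mathcal E_z$. We obtain a graph energy $S_z'$ with at most $CrL^C$ edges and
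$$(1+\zeta)^{-1}S_z\le S_z'\le(1+\zeta)S_z .\tag{4.7}$$

Let $H'$ be the graph on the hubs with energy $E'=\sum_zS_z'$, and put
$$D=\sum_z\varphi_zA_z^+\varphi_z,\qquad IU=\sum_z\varphi_z\,u_z[U].$$

**Proposition 4.6.** *The graph $H'$ is $(\ell',\Lambda')$-splitting, where $\sqrt{\Lambda'}=(1+\zeta)^2\sqrt\Lambda+C$ and $C$ does not depend on the choice of parameters. If $\sum f=0$, then $I^{\mathsf T}f$ has sum zero, and*
$$(1+\zeta)^{-2}E^*(f)\le\langle Df,f\rangle+E'^*(I^{\mathsf T}f)\le(1+\zeta)^2E^*(f).\tag{4.8}$$

### 4.5. Proofs

*Proof of Proposition 4.6.* **Copying.** Let $(\mathsf mu)_\alpha$ be the $\nu_\alpha$-mean of $u$. The sets $V_z$ have bounded overlap, and so do the sets $q^{5\ell}$. The first bound in (4.1) therefore gives
$$\sum_z\mathcal E_z(u|_{V_z},\mathsf mu)\le(1+C\theta\Theta)E(u)\le(1+\zeta)E(u).\tag{4.9}$$

**Gluing.** For $X\subset\mathbb T^d$, let $Z(X)$ be the set of nodes within $2K\ell$ of $X$. We claim that, for all $(u_z)$ and $U$,
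$$E_X\Bigl(\sum_z\varphi_zu_z\Bigr)\le(1+\zeta)\sum_{z\in Z(X)}\mathcal E_z(u_z,U).\tag{4.10}$$
Call the sum on the right $\Sigma$. By the product rule,
$$\nabla_e\sum_z\varphi_zu_z=\sum_z\overline{(\varphi_z)}_e\,\nabla_eu_z+\sum_z\overline{(u_z)}_e\,\nabla_e\varphi_z .$$
By Jensen's inequality, the weighted square sum of the first term over the edges in $X$ is at most $\Sigma$.

Since $\sum_z\nabla_e\varphi_z=0$, the second term depends only on the differences $u_z-u_{z'}$. By (4.6), its weighted square sum is at most
$$\frac C{K^2}\sum_q\sum_{z,z'\sim q}\mu_q\bigl((u_z-u_{z'})^2\bigr),$$
where $q$ runs over the cells for which $q^{5\ell}$ meets $X$. Apply the second bound in (4.1), and write $u_z-u_{z'}=(u_z-U_\alpha)-(u_{z'}-U_\alpha)$. This bounds the last display by
$$\frac{C\Theta}{K^2}\sum_q\sum_{z\sim q}\Bigl[E_q(u_z)+\sum_{\alpha\text{ of }q}\nu_\alpha\bigl((u_z-U_\alpha)^2\bigr)\Bigr]\le\frac{C\Theta}{\theta K^2}\,\Sigma\le\frac{\zeta^2}9\,\Sigma .$$
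The triangle inequality gives (4.10).

**Hub values.** Let $u=IU$. On the support of $\nu_\alpha$, the function $u$ is a pointwise convex combination of the $u_z[U]$ with $z\sim\alpha$. Hence
$$\nu_\alpha(1)\,\bigl(U_\alpha-(\mathsf mu)_\alpha\bigr)^2\le\sum_{z\sim\alpha}\nu_\alpha\bigl((u_z[U]-U_\alpha)^2\bigr).\tag{4.11}$$
If $E'(U)=0$, then $u$ is constant by (4.10), and $U$ is constant by (4.11). So $H'$ is connected; we allow it to be empty. Its edges have length at most $3K\ell\le\ell'$.

**The dual energy.** By (4.9) and (4.10), the quantity
$$\mathcal S(f)=\sup_{(u_z),\,U}\Bigl(2\Bigl\langle f,\sum_z\varphi_zu_z\Bigr\rangle-\sum_z\mathcal E_z(u_z,U)\Bigr)$$
is within a factor $1+\zeta$ of $E^*(f)$. In particular it is finite.

Substitute $u_z=u_z[U]+g_z$, so that $\mathcal E_z(u_z,U)=S_z(U)+\langle A_zg_z,g_z\rangle$. The supremum separates into nonnegative parts, each of which must be finite. This yields
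$$\mathcal S(f)=\langle Df,f\rangle+\Bigl(\sum_zS_z\Bigr)^*(I^{\mathsf T}f).$$
Finiteness shows that $I^{\mathsf T}f$ has sum zero, and (4.7) gives (4.8).

**Splitting.** Let $Q$ be a dyadic cube of side $\lambda\in[\ell',\frac1{16}]$. Put $X=Q^{3\lambda+\ell}$ and $X'=Q^{3\lambda+\ell'}$. All hubs attached to nodes of $Z(X)$ lie in $X'$, so
$$\sum_{z\in Z(X)}S_z(U)\le(1+\zeta)E'_{X'}(U).\tag{4.12}$$

Require that $u=IU$ belong to the space of Definition 4.1 for $H$ and $Q$. This imposes at most $r$ linear conditions on $U$. Let $v$ be the corresponding cut-off function, and put
$$V=\mathsf mv+W,\qquad W=1_{Q^\lambda}\,(U-\mathsf mu).$$
Each $\nu_\alpha$ is supported within $6\ell$ of its hub. Hence $V=U$ on $Q^{\lambda-\ell'}$ and $V=0$ off $X'$.

By (4.7), (4.9), (4.10) and (4.12),
$$E'(\mathsf mv)\le(1+\zeta)^2E(v)\le(1+\zeta)^2\Lambda E_X(u)\le(1+\zeta)^4\Lambda E'_{X'}(U).$$
For $W$, use $S_z(W)\le\mathcal E_z(0,W)$, followed by (4.11) and (4.12):
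$$E'(W)\le C\theta\sum_\alpha\nu_\alpha(1)W_\alpha^2\le C\sum_{z\in Z(X)}S_z(U)\le CE'_{X'}(U).$$
Here $C$ depends only on the number of nodes attached to a hub, which is at most $4^d$. The triangle inequality gives the stated $\Lambda'$. ∎

*Proof of Theorem C.* Start from Lemma 4.2, and coarsen as long as $4K\ell_j\le\frac1{16}$. There are $k\le J$ steps. The recursion of Proposition 4.6 gives $\sqrt{\Lambda_j}\le CJ$, so $\Lambda_j\le\Lambda_*$ throughout.

Each cell creates at most $CrL$ hubs, however many vertices it held before. Hence every level has at most $Cn^drL$ vertices, and the counts in assertion 1 hold. There are at most $e^{CL}$ samplings, so all of them succeed with probability at least $1-\varepsilon$.

Hub masses are at most $e^{CL}/\beta$. A sampled edge weight $w_e/\pi_e$ is at most $1/R_e$, which is at most the mass of either of its hubs. So the weights of $H_j$ are multiples of $\beta_j$ and at most $1/\beta_j$, where $\log(1/\beta_j)\le C(j+1)L$. This completes assertion 1.

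Iterating (4.8) gives the spectral bounds in assertion 2. Summation along paths bounds the nonzero eigenvalues of $A_z$ and $A_k$ below by $e^{-CL^2}$. By the maximum principle, $I_j$ has nonnegative entries and row sums at most $1$. The norm bounds follow.

The locality in assertion 3 is part of the construction. Each local computation is a bounded composition of the following operations on rational data of total length at most $e^{CL}$:

- entrywise arithmetic, comparisons, sums, and compaction of lists;
- matrix products and powers;
- inverses and Moore–Penrose inverses.

All of these have Boolean circuits whose depth is polylogarithmic in the length of the data [Coo85]. The Moore–Penrose inverse reduces to matrix powers and the characteristic polynomial [Dec65].

The only spectral quantity used is $l_y$ in Lemma 4.5. For $m\ge\log_2n_0$, the number $\operatorname{tr}\bigl((F^+\operatorname{Var}_{\nu_y})^m\bigr)$ lies between $l_y^m$ and $(2l_y)^m$. So the sampling probabilities can be chosen by rational comparisons. Overlapping computations use the same random bits for the same cell, and therefore agree. ∎

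## 5. The network: proof of Theorem A

Now $L=\log(10B\kappa/\varepsilon)$, and we may assume that $\kappa$ is an integer. A *pixel* is a dyadic cube of side $h=2^{-J}$. We regard grid functions as constant on pixels.

**Lemma 5.1 (discretisation).** *Let $g=P_\tau f$ with $0<\tau<1$. Let $\hat a$ and $\hat g$ be within $h$ of $a$ and $g$ at the grid points, with $1\le\hat a\le\kappa$. Give the edge from $x$ to $x+he_i$ the weight $\hat a(x)$, and let $u$ be the mean-zero solution of*
$$A_0u=h^2(\hat g-\operatorname{mean}\hat g).\tag{5.1}$$
*Then $\|u-G(a,g)\|\le C(B\kappa/\tau)^Ch$.*

*Proof.* The function $v=G(a,g)$ satisfies $a\Delta v=-g-\nabla a\cdot\nabla v$, so $\|v\|_{H^2}\le CB$. By Céa's lemma, its piecewise linear Galerkin approximation on the Kuhn triangulation has $H^1$-error at most $C\sqrt\kappa Bh$.

On each Kuhn simplex, the partial derivatives are difference quotients along grid edges. The stiffness matrix is therefore $h^{d-2}$ times a grid Laplacian whose weights are local averages of $a$. These differ from our weights by $O(Bh)$.

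The load vector is $h^d$ times local averages of $g$. These differ from $\hat g-\operatorname{mean}\hat g$ by at most $Ch(1+\|\nabla g\|_\infty)$, and $\|\nabla g\|_\infty\le C\tau^{-(d+2)/4}$.

Both matrices dominate the unweighted Laplacian, so the energy estimate bounds the difference of the two discrete solutions as claimed. Passing from piecewise linear to piecewise constant functions costs at most $Ch$ times the $H^1$ norm. ∎

*Proof of Theorem A.* Take $\tau=(\varepsilon/8)^2$, and $J\asymp L$ with a large implied constant. Use strings of length $R=C\kappa^{(d-1)/2}L^C$.

**Reading the input.** One heat application gives $g=P_\tau f$ up to $2^{-p}$. At the corner $x$ of each pixel, consider the descendant cube of level $J'=CL$. For large $J'$ and $p=CL$, the two available channels stay within $\delta=\varepsilon h^{d+1}/8$ of $a(x)$ and $g(x)$ on this cube.

Draw $\xi$ uniformly from $[0,1)$, and apply $y\mapsto h\lfloor y/h+\xi\rfloor$ to both channels. A given value lies within $\delta$ of a rounding threshold with probability at most $2\delta/h$, and there are $2h^{-d}$ values. So with probability at least $1-\varepsilon/2$, the results are constant on every corner cube and independent of the errors.

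Each site keeps the bit that belongs to its label, and $J'-J$ cube steps pass the strings up to the pixels. After clipping to $[1,\kappa]$, this gives $\hat a$ and $\hat g$ as in Lemma 5.1.

**Building the hierarchy.** Apply Theorem C with failure probability $\varepsilon/2$, writing its random bits into the pointwise maps. Store $H_j$ in the cubes of side $\ell_j$. By assertions 1 and 3, each level takes $CL^C$ cube steps of depth $CL^C$.

**Solving.** Let $b$ be the right-hand side of (5.1). Means are computed in $O(J)$ cube steps. By assertion 2, the iteration
$$u\mapsto u+M_0(b-A_0u)$$
halves the error in the energy seminorm, so $CL$ iterations suffice.

One application of $M_0$ computes $b_{j+1}=I_j^{\mathsf T}b_j$ for increasing $j$, then $u_k=A_k^+b_k$, and then $u_j=D_jb_j+I_ju_{j+1}$ for decreasing $j$. Each product is a local circuit in the stored graph and the current vector. The matrices $D_j$ and $I_j$ are recomputed inside these circuits and are never stored as strings. The graph $H_k$ fits into a single string.

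Round all vectors to $C'L^2$ bits. Within one iteration, rounding errors are amplified by at most $e^{CL^2}$, and later iterations contract them modulo constants. For large $C'$ they are negligible. After subtracting the mean, we have the solution of (5.1) within $h$ in $L^2$.

**Writing the output.** Broadcast the $CL$ significant bits of $u(x)$ within the pixel of $x$. Form the channel $w$ that equals $\eta^{-d}u(x)$ on the boxes of that pixel and vanishes elsewhere. Its pixel averages are the values $u(x)$, and $\|w\|\le C$. The Poincaré inequality on pixels and duality give $\|P_\tau(w-u)\|\le Ch\tau^{-1/2}$.

The network returns the channel obtained by applying $P_\tau$ to $w$. The operator $G(a,\cdot)$ is self-adjoint and maps $L^2$ to $\dot H^1$ with norm at most $1$. So each of the two smoothings by $P_\tau$ changes the solution by at most $\sqrt\tau$. The total error is at most
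$$2\sqrt\tau+C(B\kappa/\tau)^Ch+2^{-p}\le\varepsilon .$$

**Counting.** We have used two direct heat applications, and $CL^C$ broadcasts and cube steps of depth $CL^C$. By Proposition 3.2,
$$N\le CR^{1/d}L^C\le C\kappa^{\gamma}L^C .$$
Every channel passed to a heat layer has norm at most $C\le2^p$. ∎

**Remark 5.2 (the $\dot H^1$ norm).** For $u=G(a,f)$ and any $v\in L^2$,
$$\|\nabla(P_tv-u)\|\le t^{-1/2}\|v-u\|+CB\sqrt t .$$
Run Theorem A at accuracy $c\varepsilon^2/B$, and append one error-free heat layer with $\sqrt t\asymp\varepsilon/B$. This gives $\dot H^1$-error $\varepsilon$, with the same bound on $N$.

**Remark 5.3 (products suffice).** The pointwise maps can be built from products and position-dependent affine maps. Boolean gates are polynomials. Lemma 3.1 is linear until its final rounding, so it tolerates signals that are merely close to $0$ or $1$. The rounding can then be replaced by a bounded number of iterations of $y\mapsto3y^2-2y^3$.

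For reading the input, take $J'$ and $p$ slightly larger, so that the values stay $e^{-CL}$ away from all thresholds. Then $CL$ iterations of the same cubic extract each binary digit to accuracy $e^{-CL}$. The same iteration sharpens the bits before the output is written.

## 6. Conclusions and limitations

At logarithmic precision, and in the range of regularity and accuracy of Theorem B, the Darcy operator of contrast $\kappa$ costs $\kappa^{(d-1)/(2d)}$ heat layers up to logarithms. Knowing the coefficient in advance saves at most logarithmic factors in the worst case: the lower bound allows this knowledge, and the upper bound does not use it. The reason is that the information about $a$ needed at each scale fits into a sparse graph with about as many edges as there are transmitted modes.

Four questions remain open.

- Can the upper bound be attained by deterministic, or by translation-invariant, pointwise maps?
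- Can the very fine internal scales be avoided?
- What is the answer for discontinuous coefficients in the continuum? Theorem C allows arbitrary conductances, but Lemma 5.1 uses a Lipschitz bound.
- What is the exponent for systems such as elasticity? The hub construction relies on the maximum principle.

## Appendix A. Proof of Lemma 4.2

Let $Q$ have side $\lambda=mh\le\frac1{16}$. For $0\le i\le m$, let $Y_i$ be the set of grid points in $Q^{2\lambda+ih}$. This is a box with at most $8m$ points per side. Let $\Sigma_i$ be its boundary layer, and put $E_i=E_{Y_i}$.

If $m=1$, require $u=0$ on $Y_m$ and take $v=0$. Assume from now on that $m\ge2$. Let $\mathcal H$ be the space of functions on $Y_m$ that are harmonic at each point of $Y_{m-1}$.

*Step 1: growth across two layers.* For $u\in\mathcal H$ and $1\le i\le m-1$, summation by parts gives
$$E_i(u)=\sum_{x\in Y_i,\ y\notin Y_i}w_{xy}\,u(x)\bigl(u(y)-u(x)\bigr)\le\sqrt{d\kappa}\,\|u\|_{\ell^2(\Sigma_i)}\bigl(E_{i+1}(u)-E_i(u)\bigr)^{1/2}.$$

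Let $b\ge1$ be an integer. Divide each of the $2d$ faces of $Y_i$ into at most $b^{d-1}$ boxes with at most $\lceil8m/b\rceil$ points per side, and require that $u$ sum to zero on each. These are at most $2db^{d-1}$ conditions.

If $b\ge8m$, they force $u=0$ on $\Sigma_i$, and hence $E_0(u)=0$. Otherwise, since the weights are at least $1$, the Poincaré inequality on these boxes gives
$$\|u\|^2_{\ell^2(\Sigma_i)}\le C(m/b)^2\bigl(E_i(u)-E_{i-1}(u)\bigr).$$
Combining the two estimates, we get $E_{i-1}(u)\le C\sqrt\kappa\,(m/b)\bigl(E_{i+1}(u)-E_{i-1}(u)\bigr)$. That is,
$$E_{i+1}(u)\ge(1+\vartheta)E_{i-1}(u),\qquad \vartheta=\frac{cb}{m\sqrt\kappa}\le1 .\tag{A.1}$$

*Step 2: determinants.* Take $b=\lceil C\sqrt\kappa\log2\kappa\rceil$. We claim that
$$\kappa E_0\le E_m\quad\text{on a subspace of }\mathcal H\text{ of codimension at most }4db^{d-1}.\tag{A.2}$$
By Step 1 we may assume $b<8m$. If (A.2) fails, then $\kappa E_0-E_m$ is positive definite on a space $\mathcal V\subset\mathcal H$ of dimension $4db^{d-1}$.

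On $\mathcal V$ all the $E_i$ are positive definite and $E_{i+1}\ge E_{i-1}$. Moreover, (A.1) holds on a subspace of at least half the dimension. By the min–max principle,
$$\det\nolimits_{\mathcal V}E_{i+1}\ge(1+\vartheta)^{\dim\mathcal V/2}\det\nolimits_{\mathcal V}E_{i-1}.$$
Multiply over the odd $i\le m-1$, of which there are at least $m/3$. It follows that some nonzero $u\in\mathcal V$ satisfies
$$E_m(u)\ge(1+\vartheta)^{m/6}E_0(u)\ge e^{cb/\sqrt\kappa}E_0(u)\ge\kappa E_0(u).$$
This is a contradiction.

*Step 3: cutting off.* Write an arbitrary $u$ on $Y_m$ as $u'+u''$, where $u'$ vanishes on $\Sigma_m$ and $u''\in\mathcal H$. Extend $u'$ by zero. Then $E(u')+E_m(u'')=E_m(u)$.

Require that $u''$ lie in the subspace (A.2) and have mean zero on $Y_0$. These are at most $r$ conditions on $u$.

Choose $0\le\psi\le1$ equal to $1$ on $Q^\lambda$, vanishing on $\Sigma_0$ and outside $Y_0$, with $|\nabla_e\psi|\le1/m$. Put $v=u'+\psi u''$. Then $v=u$ on $Q^\lambda$ and $v=0$ off $Q^{3\lambda}$. By the Poincaré inequality on $Y_0$ and (A.2),
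$$E(\psi u'')\le2E_0(u'')+C\kappa m^{-2}\|u''\|^2_{\ell^2(Y_0)}\le C\kappa E_0(u'')\le CE_m(u'').$$
Hence $E(v)\le CE_{Q^{3\lambda}}(u)$. ∎
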